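# A short convergence proof for a block-iterative scheme for variational inequalities with boundedly Lipschitzian and strongly monotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buong and Dang proved that a self-adaptive hybrid steepest-descent block-iterative scheme converges strongly in a real Hilbert space. The scheme solves a variational inequality with a boundedly Lipschitzian and strongly monotone mapping over the nonempty set of common fixed points of finitely many nonexpansive mappings. We give a short proof of their theorem, with the same hypotheses on the blocks, weights, relaxation parameters and steps. We show that, for each $\varepsilon>0$, the squared distance to the solution, minus $\varepsilon$, eventually satisfies a contraction inequality at every iteration. The argument needs no division into cases, no auxiliary lemma on real sequences and no preliminary proof of asymptotic regularity.

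*2020 Mathematics Subject Classification:* 47J20, 47J25, 47H09.

*Keywords and phrases:* Variational inequality; hybrid steepest descent; common fixed points; nonexpansive mappings.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $I$ is its identity mapping. Given a nonempty closed convex set $C\subseteq H$ and a mapping $F:H\to H$, the variational inequality problem asks for a point
$$p_*\in C\quad\text{with}\quad \langle Fp_*,p_*-p\rangle\le 0\quad\text{for all }p\in C. \tag{1}$$

For Lipschitzian and strongly monotone $F$, the classical approach is Goldstein's projected gradient method [7],
$$x^{k+1}=P_C(I-\mu F)x^k,$$
where $P_C$ is the metric projection and $\mu>0$ is small. When $C$ is the fixed point set of a nonexpansive mapping $T$, Yamada [15] avoided the projection by iterating
$$x^{k+1}=(I-t_k\mu F)Tx^k.$$
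He imposed a restriction on consecutive values of $t_k$, together with the condition

**(t)** $\quad t_k\in(0,1)$, $\ t_k\to0$ and $\sum_k t_k=\infty$.

He, Liu and Qin [8] allowed $F$ to be only boundedly Lipschitzian. Their method is
$$x^{k+1}=T(I-t_k\mu_kF)x^k,$$
with $\mu_k$ obtained by comparing $x^k$ with $T^{k-1}x^0$. Buong and Dang [4] combined this idea with block iterations in the manner of Butnariu and Censor [5]. For the common fixed points of finitely many nonexpansive mappings, they proved strong convergence with (t) as the only condition on $t_k$ [4, Theorem 3.3]. Their scheme and all its hypotheses are stated in Section 3.

The proof in [4] rests on Yamada's contraction lemma [15] and on the sequence lemmas of Xu [14] and Maingé [11]. It treats two cases, according to whether or not $\|x^k-p_*\|$ is eventually nonincreasing. In each case it first shows that the fixed point residuals vanish along suitable indices.

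Several other routes to results of this kind are known. Aoyama and Kohsaka [1] and Aoyama and Toyoda [2] prove convergence theorems for sequences of mappings that satisfy a regularity condition. Cegielski, Reich and Zalas [6] show how regularity passes to convex combinations and products. He and Yang [10] isolate the difficulty caused by non-monotonicity in a lemma on real sequences, as do Barros, Behling, Guigues and Santos [3] for Halpern's method in $\mathbb R^n$.

In this paper, we prove the theorem of [4] directly. The main step is to show that, for each $\varepsilon>0$ and all large $k$,
$$\|x^{k+1}-p_*\|^2-\varepsilon\le(1-2\eta t_k\mu_k)\big(\|x^k-p_*\|^2-\varepsilon\big), \tag{2}$$
where $\eta$ is the constant of strong monotonicity. Convergence follows by iterating (2). Since (2) holds at every late iteration, whether the distance rises or falls, there are no cases to separate. All the blocks of an iteration are controlled by one number, the largest residual that they evaluate, so no regularity theory for products is needed.

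The ingredients have precedents. The comparison sequence in Lemma 3.1 comes from [8, 4], and our proof of that lemma shortens the computation in [4]. The block estimate in Lemma 3.2 is of a standard type; see [6, Facts 2.7 and 2.8]. The closest earlier idea for the main step is to keep the negative residual, divided by the step size, inside the error term of Xu's lemma. We attribute this device, from memory, to work of Wang, Wang and Xu [13] on the proximal point algorithm. Testing (2) directly avoids estimating the upper limit of that error term, and leaves only a product of numbers in place of the lemma. Our contribution is the simplified proof; the theorem belongs to [4].

Section 2 fixes the terminology, Section 3 contains the scheme and the proof, and Section 4 recalls two applications.

## 2. Preliminaries

A mapping $T:H\to H$, with fixed point set $\mathrm{Fix}(T)$, is

- *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in H$;
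- *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Tx-Ty,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in H$;
- *boundedly Lipschitzian* if its restriction to each bounded set is Lipschitzian. Such a mapping is bounded on bounded sets.

If $T$ is nonexpansive, then $\mathrm{Fix}(T)$ is closed and convex. With $A=I-T$, expanding $\|(x-y)-(Ax-Ay)\|^2\le\|x-y\|^2$ gives
$$\|Ax-Ay\|^2\le2\langle Ax-Ay,x-y\rangle\qquad(x,y\in H). \tag{3}$$

We also use the fact that every bounded sequence in $H$ has a weakly convergent subsequence. The following result serves, as in [4], only to define $p_*$.

**Lemma 2.1** ([9]). *If $C\subseteq H$ is nonempty, closed and convex, and $F:H\to H$ is boundedly Lipschitzian and strongly monotone, then (1) has exactly one solution.*

## 3. Main results

Let $F:H\to H$ be boundedly Lipschitzian and $\eta$-strongly monotone. Let $T_i:H\to H$, $i\in L=\{1,\dots,m\}$, be nonexpansive, with $C=\bigcap_{i\in L}\mathrm{Fix}(T_i)\ne\emptyset$. Put $A_i=I-T_i$. The scheme of [4] reads as follows.

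**Step 1.** Fix an integer $s\ge1$, numbers $\omega>0$ and $0<\underline\alpha\le\overline\alpha<1$, and a sequence $\{t_k\}$ satisfying (t). Take $x^0\neq x^1$ in $H$, and put $y^1=x^0$ and $k=1$.

**Step 2.** Choose $\alpha_k\in[\underline\alpha,\overline\alpha]$ and nonempty sets $L^{k,1},\dots,L^{k,s}$ whose union is $L$. For each $j$, choose weights $\omega_i^{k,j}\ge\omega$, $i\in L^{k,j}$, with sum $1$. Define
$$\mathcal T_j^k=I-\alpha_k\sum_{i\in L^{k,j}}\omega_i^{k,j}A_i,\qquad S_k=\mathcal T_s^k\cdots\mathcal T_1^k.$$

**Step 3.** With $u^k=x^k-y^k$ and $v^k=Fx^k-Fy^k$, put
$$\mu_k=\begin{cases}\langle u^k,v^k\rangle/\|v^k\|^2,&u^k\ne0,\\ \mu_{k-1},&u^k=0,\end{cases}\qquad \gamma_k=t_k\mu_k,\qquad z^k=x^k-\gamma_kFx^k.$$

**Step 4.** Put $x^{k+1}=S_kz^k$ and $y^{k+1}=S_ky^k$. Increase $k$ by one and go to Step 2.

In the notation of [4], $S_k=\mathcal L_s^k$ and $y^k=\mathcal P_s^{k-1}x^0$. Each $\mathcal T_j^k$ is a convex combination of $I$ and some of the $T_i$. Hence $S_k$ is nonexpansive and fixes every point of $C$.

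We begin with the size of the iterates and of the steps.

**Lemma 3.1.** *The sequences $\{x^k\}$ and $\{Fx^k\}$ are bounded. Moreover, $\gamma_k>0$, $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$.*

*Proof.* For $p\in C$ we have $\|y^{k+1}-p\|\le\|y^k-p\|$. So $\{y^k\}$ is bounded, and $K=\sup_k\|Fy^k\|$ is finite.

Since $\eta\|u^k\|^2\le\langle u^k,v^k\rangle\le\|u^k\|\|v^k\|$ and $u^1\ne0$, every $\mu_k$ is well defined and lies in $(0,1/\eta]$. In particular, $0<\eta\gamma_k<1$. Both alternatives in Step 3 give $\mu_k\|v^k\|^2=\langle u^k,v^k\rangle$, so
$$\|u^k-\gamma_kv^k\|^2=\|u^k\|^2-(2-t_k)\gamma_k\langle u^k,v^k\rangle\le(1-\eta\gamma_k)\|u^k\|^2.$$
Now $z^k-y^k=u^k-\gamma_kv^k-\gamma_kFy^k$ and $\sqrt{1-\eta\gamma_k}\le1-\eta\gamma_k/2$. Therefore
$$\|u^{k+1}\|\le\|z^k-y^k\|\le\Big(1-\frac{\eta\gamma_k}{2}\Big)\|u^k\|+\gamma_kK\le\max\Big\{\|u^k\|,\frac{2K}{\eta}\Big\}.$$
Thus $\{u^k\}$ is bounded, and so are $\{x^k\}$ and $\{Fx^k\}$.

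If $l$ is a Lipschitz constant of $F$ on a ball containing all $x^k$ and $y^k$, then $\mu_k\ge\eta/l^2$ for all $k$. Hence $\eta t_k/l^2\le\gamma_k\le t_k/\eta$, and (t) gives the remaining claims. $\square$

Put $M=\sup_k\|Fx^k\|$. Let $z^{k,0}=z^k$ and $z^{k,j}=\mathcal T_j^kz^{k,j-1}$, so that $z^{k,s}=x^{k+1}$. The largest residual evaluated along these points is
$$r_k=\max\big\{\|A_iz^{k,j-1}\|:\ 1\le j\le s,\ i\in L^{k,j}\big\}.$$
Each block moves the current point by at most $r_k$, so
$$\|z^{k,j}-x^k\|\le\gamma_kM+sr_k\qquad(0\le j\le s). \tag{4}$$

**Lemma 3.2.** *Let $c=\omega\underline\alpha(1-\overline\alpha)$. For all $p\in C$ and $k\ge1$,*
$$\|x^{k+1}-p\|^2\le(1-2\eta\gamma_k)\|x^k-p\|^2+2\gamma_k\langle Fp,p-x^k\rangle+\gamma_k^2M^2-cr_k^2. \tag{5}$$

*Proof.* For a block $j$, write
$$w=z^{k,j-1},\qquad e=\sum_{i\in L^{k,j}}\omega_i^{k,j}A_iw,\qquad \rho_j=\sum_{i\in L^{k,j}}\omega_i^{k,j}\|A_iw\|^2.$$
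Convexity of $\|\cdot\|^2$ and (3), with $A_ip=0$, give $\|e\|^2\le\rho_j\le2\langle e,w-p\rangle$. Hence
$$\|z^{k,j}-p\|^2=\|w-p-\alpha_ke\|^2\le\|z^{k,j-1}-p\|^2-\alpha_k(1-\alpha_k)\rho_j.$$
At least one $\rho_j$ is $\omega r_k^2$ or more. Summing over $j$, we get
$$\|x^{k+1}-p\|^2\le\|z^k-p\|^2-cr_k^2\le\|x^k-p\|^2-2\gamma_k\langle Fx^k,x^k-p\rangle+\gamma_k^2M^2-cr_k^2.$$
It remains to insert $\langle Fx^k,x^k-p\rangle\ge\eta\|x^k-p\|^2+\langle Fp,x^k-p\rangle$. $\square$

The theorem of Buong and Dang now follows.

**Theorem 3.3.** *Let $H$ be a real Hilbert space, and let $F:H\to H$ be boundedly Lipschitzian and $\eta$-strongly monotone. Let $T_1,\dots,T_m:H\to H$ be nonexpansive, with $C=\bigcap_i\mathrm{Fix}(T_i)\neq\emptyset$. Then every sequence $\{x^k\}$ produced by Steps 1–4 converges strongly to the unique solution $p_*$ of (1).*

*Proof.* Fix $\varepsilon>0$, and suppose that (2) fails for infinitely many $k$. For these $k$, inequality (5) with $p=p_*$ gives
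$$2\eta\varepsilon+\frac{cr_k^2}{\gamma_k}<2\langle Fp_*,p_*-x^k\rangle+\gamma_kM^2. \tag{6}$$
Pass to a subsequence of these indices along which $x^k$ converges weakly to some $q$, and take limits along it. The right side of (6) is bounded and $\gamma_k\to0$. So (6) yields both
$$r_k\to0\qquad\text{and}\qquad\langle Fp_*,p_*-q\rangle\ge\eta\varepsilon. \tag{7}$$

Let $i\in L$. For each $k$, choose $j$ with $i\in L^{k,j}$ and put $w^k=z^{k,j-1}$. Then $\|A_iw^k\|\le r_k\to0$, and $w^k$ converges weakly to $q$ by (4). Hence, by (3),
$$\|A_iq\|^2=\lim\|A_iw^k-A_iq\|^2\le2\lim\langle A_iw^k-A_iq,w^k-q\rangle=0.$$
Thus $q\in C$, and (7) contradicts (1).

Consequently, there is an $N$ such that (2) holds and $2\eta\gamma_k<1$ for all $k\ge N$. Iterating (2), we obtain for $n\ge N$
$$\|x^{n+1}-p_*\|^2-\varepsilon\le\big(\|x^N-p_*\|^2-\varepsilon\big)\prod_{k=N}^n(1-2\eta\gamma_k).$$
The product tends to $0$ because $\sum_k\gamma_k=\infty$. Therefore $\limsup_n\|x^n-p_*\|^2\le\varepsilon$ for every $\varepsilon>0$. $\square$

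**Remark 3.4.** 1. The verification that $q\in C$ is the usual demiclosedness argument (see [12]). It is applied at the points where the mappings $T_i$ are actually evaluated, so the residuals $\|T_ix^k-x^k\|$ never have to be estimated.

2. Apart from the existence of $p_*$, the Lipschitz property of $F$ and the rule for $\mu_k$ enter only through Lemma 3.1. The rest of the proof therefore applies to any strongly monotone $F$ for which (1) has a solution, and to any steps $\gamma_k>0$ with $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$, provided that $\{x^k\}$ and $\{Fx^k\}$ are bounded.

## 4. Applications

The two applications in [4] follow from Theorem 3.3. The algorithm is unchanged, so we refer to that paper for numerical experiments.

### 4.1 Networked systems

Suppose that user $i\in L$ has a differentiable utility $f_i:\mathbb R^n\to\mathbb R$, with $-\nabla f_i$ boundedly Lipschitzian and strongly monotone. Suppose also that the user's constraint set is $\mathrm{Fix}(T_i)$ for a nonexpansive $T_i:\mathbb R^n\to\mathbb R^n$, and that these sets have a nonempty intersection $C$. Then $F=-\sum_i\nabla f_i$ satisfies the hypotheses of Theorem 3.3. The iterates converge to the unique maximizer of $\sum_if_i$ on $C$.

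### 4.2 Convex optimization

Let $C_1,\dots,C_m\subseteq H$ be closed convex sets with a nonempty intersection $C$. Let $\varphi:H\to\mathbb R$ be Fréchet differentiable, with a boundedly Lipschitzian and strongly monotone gradient. For $F=\nabla\varphi$, problem (1) characterizes the minimizer of $\varphi$ on $C$. With $T_i=P_{C_i}$, the iterates converge strongly to that minimizer.

## 5. Conclusion

We have reproved the convergence theorem of [4] under its original hypotheses. The proof consists of a bound on the iterates, the one-step estimate (5), and a single weak limit that turns (5) into the contraction inequality (2). Beyond elementary Hilbert space facts, it quotes only the existence and uniqueness of the solution.
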